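# A Short Proof of the Regret Bound for Causal Bandits without Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Konobeev, Etesami and Kiyavash, a regret bound for a learner that searches an unknown causal graph for the parents of the reward and then runs UCB. The learner, its sample sizes and the assumptions are unchanged. The proof consists of one application of Hoeffding's inequality, one invariant and a geometric sum. We also show that their formula for the expected number of interventions fails on a graph with three nodes. We characterize the graphs on which it holds and give a formula valid on all graphs. The regret bound is unaffected.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an action and tries to earn nearly as much as the best action would. In a causal bandit (Lattimore et al., 2016), the actions are interventions on the variables of a causal graph. There are exponentially many of them, but without hidden variables it suffices to consider interventions on the parents of the reward.

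Konobeev, Etesami and Kiyavash (2023), henceforth KEK, find these parents in an unknown graph with a randomized parent search, RAPS. The theorem they designate as their main result (Theorem 4.3) bounds the regret of RAPS followed by UCB. Their abstract also highlights an exact formula for the number of nodes on which RAPS intervenes (Theorem 6.1). We make two contributions.

- We prove the regret theorem in full, for any number of parents (Section 4). The whole proof is Appendix A. KEK use four concentration estimates and four chains of triangle inequalities, and justify the search informally. We treat the reward as one more variable and estimate each difference directly, so that a single estimate suffices. One invariant, valid for arbitrary candidate sets, then proves the search correct.
- We show that the exact formula is false as stated (Section 6). Where it is true, a symmetry argument replaces the two binomial computations in KEK. We also give the correct formula for every graph.

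## 2 Related Work

The closest work is KEK, to whom the algorithm and the regret theorem are due. All our references to that paper are to its arXiv version. We keep its outline: show that all tests succeed, count the search rounds, and apply the UCB guarantee. This outline and the threshold tests appear earlier in Lu et al. (2021), whose learner is given the essential graph. The observation that parents are found in reverse topological order is also from KEK.

Elahi et al. (2024) use similar tests in the presence of latent confounders. Shahverdikondori et al. (2026) show that, without distributional assumptions, identifying the parents can conflict with minimizing regret. Both papers analyze other learners. We know of no other proof of KEK's theorem and no earlier correction of their formula.

Our tools are standard. Hoeffding's inequality is applied to differences of paired interventional samples by Feng et al. (2023), among others. The symmetry argument in Section 6 is the one used to count random cuts of a tree by records (Janson, 2006). The idea of driving RAPS by a random ordering is KEK's.

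## 3 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on a set $\mathcal V$ of $n$ variables with values in $[K]$. The reward $R\in[0,1]$ is an additional childless node with parent set $\mathcal P\subseteq\mathcal V$. We write $\mathcal A(X)$ and $\mathcal D(X)$ for the ancestors and descendants of $X$ in $\mathcal V$, including $X$. A bar excludes $X$, and for a set of nodes we take unions.

Each node is drawn from its conditional distribution given its parents. The intervention $do(\mathbf Z=\mathbf z)$ replaces the draws at $\mathbf Z$ by constants. Two facts follow directly.

- **(F1)** Let $X,Y\notin\mathbf Z$ be distinct, where $Y$ may be $R$. If no directed path from $X$ to $Y$ avoids $\mathbf Z$, then $Y$ has the same law under $do(\mathbf Z=\mathbf z)$ and $do(X=x,\mathbf Z=\mathbf z)$.
- **(F2)** The mean reward of any intervention is a weighted average of the numbers $\mu_{\mathbf x}=\mathbb E[R\mid do(\mathcal P=\mathbf x)]$. The best mean reward is therefore $\mu^*=\max_{\mathbf x}\mu_{\mathbf x}$.

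We use two published results, the same two tools that KEK use.

- **Hoeffding (1963).** The average of $B$ independent variables in $[-1,1]$ differs from its expectation by $t$ or more with probability at most $2e^{-Bt^2/2}$.
- **Auer et al. (2002, Theorem 1).** For arms with rewards in $[0,1]$ and gaps $\Delta_i$, the expected regret of UCB1 after any number $t\ge1$ of rounds is at most $\sum_{i:\Delta_i>0}\big(8\log t/\Delta_i+(1+\pi^2/3)\Delta_i\big)$.

### 3.1 Problem Setting

In each of $T$ rounds the learner intervenes on a subset of $\mathcal V$, then observes all variables and a reward $R_t$. It knows neither $\mathcal G$ nor $\mathcal P$. Its regret conditional on an event $E$ is

$$\mathrm{Reg}_T(E)=T\mu^*-\mathbb E\Big[\sum_{t=1}^T R_t\Bigm|E\Big].$$

Our proof is unchanged if $R_t$ is replaced by the mean reward of the arm played. We write $\Delta_{\mathbf x}=\mu^*-\mu_{\mathbf x}$.

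## 4 Regret Analysis

Call $\mathbf Z\subseteq\mathcal P$ *final* if $\mathcal P\cap\mathcal D(\mathbf Z)=\mathbf Z$, and put $\mathcal V_{\mathbf Z}=\mathcal V\setminus\mathcal D(\mathbf Z)$. A final set consists of the last parents in a topological order that lists $\mathcal V_{\mathbf Z}$ first. Thus KEK's two assumptions give the following, for known constants $\varepsilon,\Delta>0$.

**Assumption 4.1 (Effects on descendants).** If $\mathbf Z$ is final, $X,Y\in\mathcal V_{\mathbf Z}$ and $Y\in\bar{\mathcal D}(X)$, then for some $x,y,\mathbf z$,

$$\big|\mathbb P\{Y=y\mid do(X=x,\mathbf Z=\mathbf z)\}-\mathbb P\{Y=y\mid do(\mathbf Z=\mathbf z)\}\big|>\varepsilon .$$

**Assumption 4.2 (Effects on the reward).** If $\mathbf Z$ is final and $X\in\mathcal A(\mathcal P\setminus\mathbf Z)$, then for some $x,\mathbf z$,

$$\big|\mathbb E[R\mid do(X=x,\mathbf Z=\mathbf z)]-\mathbb E[R\mid do(\mathbf Z=\mathbf z)]\big|>\Delta .$$

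For $\delta\in(0,1)$, the learner uses KEK's batch size

$$B=\left\lceil\max\left\{\frac{32}{\Delta^2}\log\frac{8nK(K+1)^n}{\delta},\ \frac{8}{\varepsilon^2}\log\frac{8n^2K^2(K+1)^n}{\delta}\right\}\right\rceil .$$

Section 5 describes the learner and defines the event $E$ that its tests are all correct. Let $N$ be the number of distinct nodes on which the search intervenes when its tests are correct. The following theorem is proved in Appendix A.

**Theorem 4.3 (KEK).** *Suppose that $\mathcal P\neq\emptyset$ and that Assumptions 4.1 and 4.2 hold. Then $\mathbb P(E)\ge1-\delta$, and RAPS followed by UCB1 satisfies*

$$\mathrm{Reg}_T(E)\le 2BK^{|\mathcal P|+1}\,\mathbb E[N]+\sum_{\mathbf x:\Delta_{\mathbf x}>0}\left(\frac{8\log T}{\Delta_{\mathbf x}}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_{\mathbf x}\right).\tag{1}$$

*In particular, up to a universal constant,*

$$\mathrm{Reg}_T(E)\preceq\max\Big\{\frac1{\Delta^2},\frac1{\varepsilon^2}\Big\}K^{|\mathcal P|+1}\,\mathbb E[N]\log\frac{nK^n}{\delta}+\sum_{\mathbf x:\Delta_{\mathbf x}>0}\Delta_{\mathbf x}\Big(1+\frac{\log T}{\Delta_{\mathbf x}^2}\Big).\tag{2}$$

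Inequality (2) is KEK's bound, with the universal constant indicated by their footnote and proof. Our $N$ counts a node once even if the search returns to it. Counting repetitions would only enlarge the right-hand side.

## 5 Randomized Parent Search Algorithm

The search keeps a set $\mathbf Z$ of discovered parents and a set $\mathcal S$ of remaining nodes. *Probing* a node $X$, as described in Section 5.1, gives an estimate $\hat{\mathcal D}(X)$ of its descendants in $\mathcal S$ and tests whether $X$ affects the reward. The following combines Algorithms 1 and 2 of KEK.

> **RAPS followed by UCB1**
>
> 1. Play $do()$ for $B$ rounds. Set $\mathbf Z\gets\emptyset$ and $\mathcal S\gets\mathcal V$.
> 2. While $\mathrm{REC}(\mathcal S)$ returns a node $\hat P$, set $\mathbf Z\gets\mathbf Z\cup\{\hat P\}$ and $\mathcal S\gets\mathcal S\setminus\hat{\mathcal D}(\hat P)$.
> 3. Run UCB1 afresh on the arms $do(\mathbf Z=\mathbf z)$.
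>
> **Function $\mathrm{REC}(\mathcal C)$**, for a set $\mathcal C$ of candidates
>
> 1. If $\mathcal C=\emptyset$, return "none".
> 2. Draw $X$ uniformly from $\mathcal C$ and probe it.
> 3. If the reward test does not fire, return $\mathrm{REC}(\mathcal C\setminus\hat{\mathcal D}(X))$.
> 4. Otherwise run $\mathrm{REC}\big((\mathcal C\cap\hat{\mathcal D}(X))\setminus\{X\}\big)$. Return its output, or $X$ if that output is "none".

We call each top-level call $\mathrm{REC}(\mathcal S)$ a *stage*.

### 5.1 Determining Descendants

To probe $X$, play $do(X=x,\mathbf Z=\mathbf z)$ for $B$ rounds for every $x$ and $\mathbf z$. The batches for $do(\mathbf Z=\mathbf z)$ are already available, either from the initial rounds or from probing the most recently discovered parent.

The *statistics* of $Y\in\mathcal V$ are the indicators $f=\mathbb I\{Y=y\}$, with margin $\gamma_f=\varepsilon$. The only statistic of $Y=R$ is $f=R$, with margin $\gamma_f=\Delta$. The test $(\mathbf Z,X,Y)$ *fires* if, for some $x,\mathbf z$ and some statistic $f$ of $Y$, the sample means of $f$ under $do(X=x,\mathbf Z=\mathbf z)$ and $do(\mathbf Z=\mathbf z)$ differ by more than $\gamma_f/2$. The reward test is $(\mathbf Z,X,R)$. The set $\hat{\mathcal D}(X)$ consists of $X$ and the other nodes $Y\in\mathcal S$ whose test fires.

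We may suppose that a batch of $B$ samples for every intervention is drawn in advance. The batches are independent of one another, of the uniform draws, and of the rewards seen by UCB1. Let $E$ be the event that, for every final $\mathbf Z$ and every $X\in\mathcal V_{\mathbf Z}$:

- the test $(\mathbf Z,X,R)$ fires if and only if $X\in\mathcal A(\mathcal P\setminus\mathbf Z)$;
- for each $Y\in\mathcal V_{\mathbf Z}\setminus\{X\}$, the test $(\mathbf Z,X,Y)$ fires if and only if $Y\in\mathcal D(X)$.

**Remark.** The displayed definition of $E$ in KEK's Lemma E.1 omits the dependence of the baseline and of ancestry on $\mathbf Z$. We restore it, following their assumptions, their proof and their full Algorithm 4.

## 6 Analysis of RAPS for a Single Parent

This section is not needed for Theorem 4.3. Its results are proved in Appendix B.

Suppose that $|\mathcal P|\le1$ and that all tests are correct. Put $A=\mathcal A(\mathcal P)$, and let $N_1$ be the number of probes made by $\mathrm{REC}(\mathcal V)$. KEK's Theorem 6.1 asserts that $\mathbb E[N_1]$ equals

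$$F=\sum_{X\in\mathcal V}\frac1{|Q_X|},\qquad Q_X=\big(A\,\triangle\,\mathcal A(X)\big)\cup\{X\}.$$

Consider the graph $P\to X\leftarrow Y$ with $\mathcal P=\{P\}$, for which $F=1+\frac12+\frac12=2$. A first probe at $P$ or $Y$ leaves one candidate, so two probes are made. A first probe at $X$ leaves $\{P,Y\}$, so two or three probes are made, with equal probability. Hence

$$\mathbb E[N_1]=\tfrac13\left(2+2+\tfrac52\right)=\tfrac{13}{6}\neq F .$$

The error lies in KEK's auxiliary Algorithm 3. It skips $X$ whenever another node of $Q_X$ precedes $X$ in a random ordering, even if that node was itself skipped.

### 6.1 Expected Number of Interventions

**Proposition 6.1.** *We have $\mathbb E[N_1]\ge F$, with equality if and only if $Q_Y\subseteq Q_X$ whenever $Y\in Q_X$. In particular, equality holds if $\mathcal P=\emptyset$ or if every node has at most one parent.*

A *chain* is a set of nodes, possibly empty, that is totally ordered by ancestry.

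**Theorem 6.2.** *Let $M_X=A\cup\mathcal A(X)$. On every graph,*

$$\mathbb E[N_1]=\sum_{X\in\mathcal V}\frac1{|M_X|}\ \sum_{\substack{\mathcal H\subseteq A\cap\bar{\mathcal A}(X)\\ \mathcal H\text{ a chain}}}\ \prod_{W\in\mathcal H}\frac1{|M_X\cap\bar{\mathcal D}(W)|}.$$

KEK use their formula to conclude that RAPS is optimal on every graph. This conclusion also fails.

**Corollary 6.3.** *For every $n$ divisible by 3 there is a graph with $F=O(\log n)$ and $\mathbb E[N_1]\ge n/6$. Another learner, which finds the parent on every graph, makes $O(\log n)$ probes in expectation on these graphs.*

## 7 Conclusion

The regret bound for RAPS follows from one concentration estimate and the fact that each stage returns a last ancestor of the undiscovered parents. It holds whatever the value of $\mathbb E[N]$. When evaluating the cost of the search, the sum $F$ is in general only a lower bound, and Theorem 6.2 gives the exact value.

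## A Regret Bound

Since $\mathcal P\ne\emptyset$, Assumption 4.2 forces $K\ge2$ and $\Delta<1$. Put $\gamma=\min\{\varepsilon,\Delta\}$ and $L=8n^2K^2(K+1)^n/\delta$. The definition of $B$ gives

$$8\gamma^{-2}\log L\le B\le33\gamma^{-2}\log L.\tag{3}$$

**Lemma A.1.** $\mathbb P(E)\ge1-\delta$.

*Proof.* The tests involve at most $(K+1)^n\cdot nK\cdot nK=\delta L/8$ differences of sample means, one for each choice of $(\mathbf Z,\mathbf z)$, $(X,x)$ and $f$. Pairing the samples of its two batches writes each difference as an average of $B$ independent variables in $[-1,1]$. By Hoeffding's inequality and (3), it misses its expectation $\theta$ by $\gamma/2$ or more with probability at most $2e^{-B\gamma^2/8}\le2/L$. So with probability at least $1-\delta/4$, every error is less than $\gamma/2\le\gamma_f/2$.

Suppose this happens. If $E$ requires a test to fire, the assumptions give one of its differences $|\theta|>\gamma_f$, so it fires. If $E$ requires it not to fire, no directed path from $X$ to its target avoids $\mathbf Z$. Then all its differences have $\theta=0$ by (F1), so it does not fire. ∎

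**Lemma A.2.** *On $E$, the search ends with $\mathbf Z=\mathcal P$ after $|\mathcal P|+1$ stages.*

*Proof.* Consider a stage that starts with $\mathbf Z$ final and $\mathcal S=\mathcal V_{\mathbf Z}$, as the first stage does. On $E$ its tests are correct. Let $A=\mathcal A(\mathcal P\setminus\mathbf Z)$, which lies in $\mathcal S$ because $\mathbf Z$ is final. Call an element of a set *last* if it has no proper descendant in that set. We claim that for every $\mathcal C\subseteq\mathcal S$,

$$\mathrm{REC}(\mathcal C)\text{ returns a last element of }\mathcal C\cap A,\text{ or “none” if }\mathcal C\cap A=\emptyset.\tag{4}$$

Use induction on $|\mathcal C|$, the empty case being clear. If the probed node $X$ is outside $A$, so are its descendants, and deleting them leaves $\mathcal C\cap A$ unchanged. If $X\in A$, the output is a last element of $\mathcal C\cap A\cap\bar{\mathcal D}(X)$, or $X$ if this set is empty. Either way it is last in $\mathcal C\cap A$. This proves (4).

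Take $\mathcal C=\mathcal S$. If $\mathbf Z=\mathcal P$, the search stops. Otherwise the stage returns a last element $\hat P$ of $A$. Every node of $A$ has a descendant in $\mathcal P\setminus\mathbf Z\subseteq A$, so $\mathcal D(\hat P)\cap(\mathcal P\setminus\mathbf Z)=\{\hat P\}$. Thus $\hat P$ is a new parent, $\mathbf Z\cup\{\hat P\}$ is final, and the next stage starts with $\mathcal S=\mathcal V_{\mathbf Z\cup\{\hat P\}}$. ∎

*Proof of Theorem 4.3.* Lemma A.1 gives the probability bound. The event $E$ depends only on the batches, so conditioning on it leaves the uniform draws unchanged. Given $E$, the search is therefore distributed as the search with correct tests.

The stage with $|\mathbf Z|=\ell$ probes at most $N$ nodes, each once, using $BK^{\ell+1}$ rounds per probe. Since $N\ge1$ and $K\ge2$, Lemma A.2 bounds the length of the search by

$$B+BN\sum_{\ell=0}^{|\mathcal P|}K^{\ell+1}\le2BK^{|\mathcal P|+1}N.$$

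Each round costs at most 1, which gives the first term of (1).

In the remaining rounds, of which there are at most $T$, UCB1 receives fresh rewards from the arms $do(\mathcal P=\mathbf x)$. These include an optimal intervention by (F2), so the bound of Auer et al. gives the second term of (1).

Finally, $K\ge2$ implies $L\le(nK^n/\delta)^7$, so (2) follows from (1) and (3). ∎

## B Exact Number of Interventions

A probe at $Y\in A$ keeps only the proper descendants of $Y$, and a probe at $Y\notin A$ removes the descendants of $Y$. Hence *probing $Y$ removes a candidate $X$ exactly when $Y\in Q_X$*. The call continues until no candidate is left.

*Proof of Proposition 6.1.* Scan a uniformly random ordering of $\mathcal V$, probing each node that is still a candidate. All current candidates are unscanned, so each probe is uniform among them, as in REC. With probability $1/|Q_X|$, the node $X$ comes first in $Q_X$, and it is then probed. Summing over $X$ gives $\mathbb E[N_1]\ge F$.

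Suppose that the inclusion condition holds and that the first node of $Q_X$ is $Y\ne X$. Then $Y$ is first in $Q_Y\subseteq Q_X$, so it is probed and $X$ is not. This gives equality.

If the condition fails, choose $Y\in Q_X$ and $W\in Q_Y\setminus Q_X$. These three nodes are distinct. In an ordering that begins $W,Y,X$, the node $Y$ is skipped, and $X$ is probed without being first in $Q_X$. So the inequality is strict.

For the last assertion, consider such a triple. If $W\notin A$, we obtain successively $W\in\mathcal A(Y)$, $Y\notin A$, $Y\in\mathcal A(X)$ and $W\in Q_X$, a contradiction. Hence $W\in A\cap\mathcal A(X)$ and $W\notin\mathcal A(Y)$. In particular $\mathcal P\neq\emptyset$. The node $Y$ lies in exactly one of $A$ and $\mathcal A(X)$, so it is not an ancestor of $W$. Thus $W$ and $Y$ are incomparable and have a common descendant, which forces some node to have two parents. ∎

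*Proof of Theorem 6.2.* Fix $X$. The set $M_X$ contains $A$ and is closed under taking ancestors, so probes outside it remove none of its nodes. Each successive probe inside $M_X$ is uniform among its remaining candidates.

While $X$ is a candidate, a probe at $W\in M_X$ keeps $X$ exactly when $W\in M_X\setminus Q_X=A\cap\bar{\mathcal A}(X)$. The candidates left in $M_X$ are then $M_X\cap\bar{\mathcal D}(W)$. Therefore $X$ is probed exactly when the probes in $M_X$ begin $W_1,\dots,W_k,X$, where $k\ge0$ and the $W_i$ form a chain in $A\cap\bar{\mathcal A}(X)$, listed with ancestors first. This sequence has probability

$$\frac1{|M_X|}\prod_{i=1}^k\frac1{|M_X\cap\bar{\mathcal D}(W_i)|}.$$

Sum over the chains and over $X$. ∎

*Proof of Corollary 6.3.* Let $n=3m$. Take two disjoint paths $W_1\to\dots\to W_m$ and $Y_1\to\dots\to Y_m$, with $\mathcal P=\{W_m\}$. Add nodes $X_1,\dots,X_m$, each a child of both $W_m$ and $Y_m$. Then

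$$|Q_{W_i}|=m-i+1,\qquad |Q_{Y_i}|=m+i,\qquad |Q_{X_j}|=m+1.$$

So $F\le h_m+2$, where $h_m=\sum_{i=1}^m1/i$.

With probability $(m+1)/(2m+1)$, the first probe in $M_{X_j}$ is $X_j$ or some $W_i$. In the latter case all the $Y$-nodes are removed, so $X_j$ can be removed only by its own probe. Hence $\mathbb E[N_1]\ge m/2=n/6$.

The other learner first probes $\lceil3\log n\rceil$ independent uniform nodes. It deletes the descendants of those outside $A$ and calls REC on the rest. No node of $A$ is deleted, so by (4) it finds the parent on every graph.

On the graph above, the initial probes miss the $Y$-path with probability at most $(2/3)^{3\log n}\le1/n$, in which case at most $n$ further probes follow. Otherwise only the $W$-path and an initial segment of the $Y$-path remain. Proposition 6.1 then bounds the expected number of further probes by $h_m+1$. The expected total is $O(\log n)$. ∎
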